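# Online Decision Making with Costly Observations: Polynomial Regret at Generic Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who pays for contextual information must learn what to observe as well as what to do. When a policy may use $m$ out of $D$ observations, the known $\sqrt T$ regret bounds grow with $\binom Dm$, and Atan and van der Schaar asked for bounds that are polynomial in the number of observations. For worst-case prices this is impossible at rate $\sqrt T$. We show that it is possible for most prices, with no assumption on the context distribution or the reward function.

Suppose each price is perturbed once by noise of width $\sigma$. With $A$ actions, the regret against any finite class $\Pi$ of simultaneous observation policies is then $O(mD\sqrt{AT\log|\Pi|/\sigma})$. Against the optimal sequential policy, the coefficient gains an additive term $m^{O(m)}$ that does not depend on $D$. The proof rests on a new isolation theorem for adaptive policies. We show that a term exponential in $m$ is unavoidable, and that a slight volume discount removes it. These algorithms observe the whole context in $O(\sqrt T)$ rounds. If the cap $m$ may never be exceeded, $D$ still enters the $\sqrt T$ term only logarithmically.

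## 1 Introduction

A clinician orders tests before choosing a treatment, and a website buys data about a user before recommending an item. Atan and van der Schaar (2016) formalized such problems as contextual multi-armed bandits (MAB) with costly observations. Their algorithms, Sim-OOS for simultaneous observations and Seq-OOS for sequential ones, have regret of order $\sqrt T$. If each observation takes $X$ values, however, the coefficients in their bounds are at least $\sqrt{A\binom DmX^m}$. They left open whether regret can be polynomial in the number of observations.

The main challenge is that a set of observations can be informative while all its proper subsets are useless. Trying the sets one at a time is exponentially slow. Buying everything tests all sets at once, but leads to regret $T^{2/3}$. In the worst case this dilemma cannot be avoided.

The hard instances need exponentially many ways of observing to be almost exactly tied in value. We ask whether such ties survive a small change in the prices. The answer is not obvious, because there are only $D$ prices, while a sequential policy makes a choice at each of exponentially many partial states.

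Our contributions are the following.

1. For simultaneous observations at generic prices, we recover the rate $\sqrt{AT\log|\Pi|}$ of bandits with free contexts, up to a polynomial factor (Theorem 1).
2. For sequential observations, we bound the expected number of near-optimal observation paths by a function of $m$ alone (Theorem 2). This gives regret polynomial in $D$ (Theorem 3). Under a volume discount, the regret is polynomial in $m$ as well (Theorem 4).
3. For learners that never exceed the cap, we move the combinatorial factor into a term that is polylogarithmic in $T$ (Theorem 5).
4. We prove that the exponent of $\sigma$ is optimal and that the dependence on $m$ in Theorem 3 must be exponential (Theorem 6). At generic prices, sequential observation is therefore exponentially harder to learn than simultaneous observation.

The results concern regret. We do not claim polynomial running time.

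## 2 Related Work

### 2.1 MAB Literature

The closest works are Atan and van der Schaar (2016) and the online probing model of Zolghadr et al. (2013). In the latter, the minimax coefficient of $\sqrt T$ is exponential in the number of features. Ghoorchian et al. (2023) treat non-stationary environments, and Odeh et al. (2026) treat budget constraints. To our knowledge, no earlier regret bound for costly observations uses genericity of the prices.

Our algorithm is a variant of Exp4 (Auer et al., 2002), analyzed by self-bounding (see Zimmert and Seldin, 2021). Sampling in proportion to the square root of a disagreement probability, as in Theorem 4, is an idea from active learning (Huang et al., 2015).

### 2.2 MDP Literature

Sequential observation is a Markov decision process (MDP) on partial states. Greiner et al. (2002) learn policies of constant depth from complete examples. Chen and Al Kontar (2025) study an online version without reward feedback, where the rate is $T^{2/3}$ and the bound grows with the support of the context distribution. The proof of Theorem 5 combines our isolation results with optimism (Jaksch et al., 2010) and a gap argument in the spirit of Simchowitz and Jamieson (2019).

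### 2.3 Smoothed Analysis

We use the framework of Spielman and Teng (2004). Its applications to online learning usually perturb the data in every round (Kannan et al., 2018; Haghtalab et al., 2021). Here the data are untouched, and $D$ known numbers are perturbed once.

For fixed sets of observations, the tie-breaking we need is a form of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). We prove it by a shifting argument like that of Ta-Shma (2015). Loff and Skomra (2024) isolate policies in games on graphs by perturbing every edge independently. In our problem exponentially many edges share one price, and some ties persist. We count them with a randomized decoder, a device familiar from Paturi et al. (1997).

## 3 Contextual Bandits with Simultaneous Costly Observations

### 3.1 Problem Formulation

There are $D$ observations, each with a finite set of values, and $A$ actions. In each round $t\le T$:

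1. A hidden state vector $\phi_t=(\phi_t[1],\dots,\phi_t[D])$ is drawn independently from an unknown distribution $p$.
2. The decision-maker selects observations and sees their values, paying a known price $c_i\in[0,1]$ for observation $i$.
3. It takes an action $a_t$ and sees a reward $r_t\in[0,1]$, drawn from an unknown distribution determined by $(a_t,\phi_t)$.

This is the model of Atan and van der Schaar with gain parameter $\beta=1$, as in their theorems. The *environment* consists of $p$ and the reward distributions.

A *simultaneous policy* consists of a set of at most $m$ observations, where $1\le m\le D$, and a map from their values to actions. Its gain $\rho(\pi)$ is its expected reward minus its cost. In this section $\rho^*$ is the best gain in a given finite class $\Pi$. We write $\operatorname{gap}(\pi)=\rho^*-\rho(\pi)$.

The prices are **$\sigma$-smooth** if they are independent and each has a unimodal density on $[0,1]$ bounded by $1/\sigma$. An example is the uniform distribution on any cube of side $\sigma$ in $[0,1]^D$. The environment is fixed first. The prices are then drawn once, announced, and held fixed. The regret is

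$$\operatorname{Reg}_T=\mathbb E\Big[T\rho^*-\sum_{t=1}^T(r_t-\text{amount paid in round }t)\Big],$$

where the expectation includes the prices. Throughout, $|\Pi|\ge2$, $T\ge2$, and

$$L=m+1,\qquad \lambda=\frac{\sigma}{2D}.$$

An *audit* is a round in which the learner buys all $D$ observations. Its cost counts in the regret. If $m<D$, audits exceed the cap on policies. Section 5 shows that exceeding the cap is necessary for polynomial regret, and treats learners that may not do so.

### 3.2 The Audit-Exp4 Algorithm

We describe the algorithm so that it also applies to sequential policies. The *trace* $s_\pi(\phi)$ is the ordered list of observations that $\pi$ makes on $\phi$, and $a_\pi(\phi)$ is its action. A simultaneous policy lists its set in increasing order. Given a distribution $\mu_t$ on $\Pi$, let

$$w_t(s)=\mu_t\{\pi:s_\pi(\phi_t)=s\},\qquad w_t(s,a)=\mu_t\{\pi:s_\pi(\phi_t)=s,\ a_\pi(\phi_t)=a\}.$$

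Both quantities can be computed from the values of the observations in $s$, by simulating each policy until it departs from $s$.

**Algorithm 1 (Audit-Exp4).** The inputs are $\eta,\theta>0$ and a function $q:[0,1]\to[0,\frac12]$. Start with $\mu_1$ uniform. In round $t$:

1. Draw $\pi_t\sim\mu_t$ and make its observations. Let $s_t$ be its trace.
2. With probability $q(w_t(s_t))$, audit and play a uniformly random action. Otherwise play the action of $\pi_t$.
3. Write $y_t(\pi)=1-r_t+\operatorname{cost}(s_\pi(\phi_t))$ and $\bar q_t=\sum_s w_t(s)q(w_t(s))$. After an audit, set
$$\hat y_t(\pi)=\frac{A\,y_t(\pi)}{\bar q_t}\,\mathbf 1\{w_t(s_\pi(\phi_t))<\theta,\ a_\pi(\phi_t)=a_t\}.$$
Otherwise set
$$\hat y_t(\pi)=\frac{y_t(\pi)\,\mathbf 1\{w_t(s_t)\ge\theta,\ s_\pi(\phi_t)=s_t,\ a_\pi(\phi_t)=a_t\}}{(1-q(w_t(s_t)))\,w_t(s_t,a_t)}.$$
4. Update $\mu_{t+1}(\pi)\propto\mu_t(\pi)e^{-\eta\hat y_t(\pi)}$.

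Thus popular traces are evaluated by following them, and all rare traces are evaluated together by audits.

The *constant-rate tuning* with parameter $K$ is

$$\eta=\sqrt{\frac{\log|\Pi|}{L^2AKT}},\qquad q\equiv\theta=\frac{2\eta L^2A}{\lambda}.$$

Here the audit can be decided in advance, so simultaneous observations suffice. If any tuning in this paper gives $q>\frac12$, the corresponding regret bound exceeds $LT$. In that case the algorithm simply plays a fixed policy.

### 3.3 Regret Bounds for Simultaneous Observations

**Theorem 1.** *Let the prices be $\sigma$-smooth, and let $\Pi$ be a finite class of simultaneous policies, fixed before the prices. In every environment, Audit-Exp4 with the constant-rate tuning and $K=7D^2/\sigma$ satisfies*

$$\operatorname{Reg}_T\le 11(m+1)D\sqrt{AT\log|\Pi|/\sigma}.$$

*The expected number of audits is at most $2(m+1)\sqrt{AT\log|\Pi|/\sigma}$.*

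All proofs are in the supplementary material. The proof also shows that, outside a set of price vectors of probability $\delta$, the bound holds at each individual price vector with an extra factor $1/\delta$. This set does not depend on $T$.

To illustrate, let every observation take $X\ge2$ values and let $\Pi$ contain all policies. Then $\log|\Pi|\le2X^m\log(A+D)$, and the regret is $\tilde O(mD\sqrt{AX^mT/\sigma})$. The factor $\binom Dm$ is gone. The factor $\sqrt{AX^mT}$ is needed even by a learner who is told which observations to make.

## 4 Contextual Bandits with Sequential Costly Observations

### 4.1 Problem Formalism

A *sequential policy* makes at most $m$ observations one at a time, choosing each from the values seen so far, and then acts. A partial state $\psi$ records the observations made and their values. For a partial state of positive probability and any $c\in\mathbb R^D$, define

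$$Q(\psi,a;c)=\mathbb E[r\mid\psi,a],\qquad Q(\psi,i;c)=-c_i+\mathbb E\big[F(\psi\cup(i,\phi[i]);c)\mid\psi\big].$$

Here $F(\psi;c)$ is the maximum of $Q(\psi,\cdot\,;c)$ over the choices available at $\psi$. The benchmark is now $\rho^*=F(\emptyset;c)$, the gain of the best of *all* sequential policies. Telescoping gives

$$\operatorname{gap}(\pi)=\mathbb E\sum_{\psi\text{ visited by }\pi}\big[F(\psi;c)-Q(\psi,\pi(\psi);c)\big],\tag{1}$$

and every term is nonnegative.

### 4.2 Sequential Isolation

An *outcome table* $v$ specifies the value $v(j,i)$ returned by observation $i$ if it is made $j$-th. For example, a state vector gives the table $v(j,i)=\phi[i]$. Given a table, a path $(i_1,\dots,i_k)$ of $k\le m$ distinct observations determines partial states $\psi_0=\emptyset,\psi_1,\dots,\psi_k$. The path is **plausible** at $c$ if, for every $j\le k$, the state $\psi_{j-1}$ has positive probability and

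$$F(\psi_{j-1};c)-Q(\psi_{j-1},i_j;c)<\lambda.$$

**Theorem 2.** *Let the prices be $\sigma$-smooth. For every environment and every fixed outcome table, the expected number of plausible paths of length $k$ is at most $e(2m)^kk!$. Hence the expected total number is at most*

$$N_m=6(2m)^m\,m!.$$

There are about $D^m$ paths, yet the bound does not involve $D$. It cannot be lowered below $m!$: if the best action is the parity of $m$ cheap observations, all their orderings are optimal.

### 4.3 Regret Bounds for Sequential Observations

Let $\Pi$ be a class of sequential policies of a fixed finite size. It may depend on the prices. Its approximation error is $\varepsilon=\mathbb E\min_{\pi\in\Pi}\operatorname{gap}(\pi)$.

**Theorem 3.** *Let the prices be $\sigma$-smooth. In every environment, Audit-Exp4 with the constant-rate tuning and $K=N_m+4D^2/\sigma$ satisfies*

$$\operatorname{Reg}_T\le2\varepsilon T+4(m+1)\sqrt{(N_m+4D^2/\sigma)\,AT\log|\Pi|}.$$

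*The number of audits is bounded as in Theorem 1.*

For the class of all sequential policies, $\varepsilon=0$ and $\log|\Pi|\le2X^m\log(A+D)$. The regret is then linear in $D$ up to a logarithm, for every $m$. The bound for Seq-OOS grows at least as $D^{m/2}$.

The term $N_m$ disappears if the bill depends slightly on the order of the observations. We say there is a *volume discount* $\kappa>0$ if making observation $i$ in position $l$ costs $\omega_lc_i$, where $\omega_1\le1$, $\omega_{m+1}=0$, and $\omega_l-\omega_{l+1}\ge\kappa$ for $l\le m$. Additional observations in an audit are charged at full price. For example, $\omega_l=1-(l-1)/(100m)$ changes no bill by more than one percent and has $\kappa=1/(100m)$.

**Theorem 4.** *Suppose the prices are $\sigma$-smooth and there is a volume discount $\kappa$. Set $K'=1+4D\log(1+T)/(\sigma\kappa^2)$ and*

$$\eta=\sqrt{\frac{\log|\Pi|}{L^2A(D+1)K'T}},\quad \gamma=\sqrt{\frac{\eta L^2A}{D+1}},\quad\theta=\tfrac12,\quad q(w)=\gamma\sqrt{1-w}.$$

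*In every environment, Audit-Exp4 satisfies*

$$\operatorname{Reg}_T\le3\varepsilon T+O\Big(\frac{mD}{\kappa}\sqrt{AT\log|\Pi|\,\log T/\sigma}\Big).$$

## 5 Regret Bounds under a Strict Cap

We return to undiscounted prices, and suppose that the learner may never make more than $m$ observations in a round. Every observation takes $X$ values. The benchmark is the best of all simultaneous, or of all sequential, policies.

A *move* $z$ is a state together with a choice available there. Its weight $d_z$ is $1$ for an action, $X$ for a single observation, and $X^{|I|}$ for a simultaneous set $I$. Let

$$S=\sum_zd_z\le(A+m)\sum_{k\le m}\binom DkX^k,\qquad \ell=2+\log(ST^2).$$

After $n_z$ uses of $z$, place a confidence ball of radius $b_z=\sqrt{2d_z\ell/\max(1,n_z)}$ around its empirical estimate. For an action this is an interval of mean rewards in $[0,1]$. For an observation move it is an $\ell_1$ ball of outcome distributions. In each round, follow the policy given by optimistic backward induction over these balls. These are Sim-OOS and Seq-OOS with adjusted radii and replanning in every round. They do not need to know $\sigma$.

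**Theorem 5.** *With $\sigma$-smooth prices, in every environment,*

$$\operatorname{Reg}^{\rm Sim}_T=O\big(\sqrt{AX^mT\ell}+DS\ell^2/\sigma\big),\qquad \operatorname{Reg}^{\rm Seq}_T=O\big(\sqrt{mN_mAX^mT\ell}+mDS\ell^2/\sigma\big).$$

*Conversely, if all prices are at most $1/(4m)$ and $T\le\binom Dm/8$, every learner that respects the cap has regret at least $T/8$ in some environment with $A=X=2$.*

Under a strict cap, the combinatorial cost must therefore be paid, but it does not multiply $\sqrt T$.

## 6 Illustrative Hard Instances

**Theorem 6.** *Let $n\ge2$ and $k\ge1$ be integers, and let $0<\alpha\le\frac14$ satisfy $\alpha^k\le2^{-n}/(16n)$. Put*

$$D=n(4k-2),\quad m=2nk,\quad A=4,\quad T=8^n,\quad c_0=\frac1{16D},\quad\sigma=\alpha c_0.$$

*There are $2^n$ environments such that, for every $c\in[c_0,c_0+\sigma]^D$ and every learner, the regret against the sequential benchmark, averaged over these environments, is at least*

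$$\frac{T^{2/3}}{128D}=\frac{2^{n/2}}{128D}\sqrt T.$$

*The learner may know the list of environments and ignore the cap. For $k=1$, the bound holds against a fixed class of $2^n$ simultaneous policies.*

Take $c$ uniform on this cube. In the sequential case, let $\Pi$ contain an optimal policy for each environment, so that $\varepsilon=0$ and $\log|\Pi|\le n$. There are three consequences.

**Dependence on $\sigma$.** Take $k=1$ and $\alpha=2^{-n}/(16n)$. The regret is $\Omega(D^{-2}\sqrt{T/\sigma})$, with $\sigma$ exponentially small in $D$. So Theorem 1 fails for worst-case prices, and its exponent of $1/\sigma$ cannot be lowered.

**Dependence on $m$.** Suppose a bound $f(m)(D/\sigma)^C\sqrt{AT\log|\Pi|}$ holds for sequential policies. Fix $k\ge4C$, take $\alpha^k=2^{-n}/(16n)$, and let $n$ grow. Then $f(2nk)\ge2^{n/4}/\operatorname{poly}(n)$, which is exponential in $m$. Theorem 3 matches this up to a factor $\log m$ in the exponent.

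**Large perturbations.** Take $\alpha=\frac14$ and $k=n+2$. Every price is uncertain by 25 percent, and the regret is still $2^{\Omega(\sqrt D)}\sqrt T$. So the discount in Theorem 4 cannot be dropped.

## 7 Conclusions

For most prices, regret of order $\sqrt T$ with polynomial dependence on the number of observations is achievable in every environment. Simultaneous observation costs only a polynomial factor over free observation. Sequential observation costs a further factor exponential in the depth of the policy, unless the bill depends on the order of the observations. It remains open whether $m^{O(m)}$ can be improved to $2^{O(m)}$, and whether the algorithms can be made oracle-efficient.

# Supplementary Material

## A Isolation

Write $\mathbf 1_I$ for the indicator vector of a set $I$ of observations.

**Lemma 1.** *Let $(E_s)$ be finitely many Borel subsets of $\mathbb R^D$, and let $h_s\in[0,2\lambda]^D$. Suppose that for each $x\in\mathbb R^D$, at most $M$ indices $s$ satisfy $x+h_s\in E_s$. Then $\sigma$-smooth prices satisfy $\sum_s\Pr(c\in E_s)\le eM$.*

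*Proof.* Let $f_i$ be the density of $c_i$, and put $f_i^+(t)=\sup_{0\le h\le2\lambda}f_i(t+h)$. If $t_0$ is a mode, then $f_i^+(t)$ equals $f_i(t+2\lambda)$ for $t<t_0-2\lambda$, equals $f_i(t)$ for $t>t_0$, and is at most $1/\sigma$ in between. So $\int f_i^+\le1+2\lambda/\sigma=1+1/D$. Substituting $c=x+h_s$ gives

$$\sum_s\Pr(c\in E_s)\le\int\sum_s\mathbf 1\{x+h_s\in E_s\}\prod_if_i^+(x_i)\,dx\le M(1+1/D)^D\le eM.\qquad\square$$

In the simultaneous model, call a set $I$ *plausible* if some $\pi\in\Pi$ with observation set $I$ has $\operatorname{gap}(\pi)<\lambda$.

**Lemma 2.** *The expected number of plausible sets is at most $e$.*

*Proof.* Suppose $I$ is plausible at prices $x+2\lambda\mathbf 1_I$. Lower the prices in $I$ by $\lambda$ and raise all others by $\lambda$. Relative to any other set $J$, the set $I$ gains $\lambda|I\triangle J|\ge\lambda$. So $I$ is the unique optimal set at $x+\lambda(1,\dots,1)$, and is therefore determined by $x$. Apply Lemma 1 with $M=1$. $\square$

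**Proof of Theorem 2.** For each state $\psi$ of positive probability and each $y\in\mathbb R^D$, fix an optimal continuation from $\psi$ at prices $y$. Let $u_i(\psi;y)$ be the conditional probability that it buys observation $i$. Then $\sum_iu_i(\psi;y)\le m$. Set $u=0$ at states of probability zero.

Fix $x\in\mathbb R^D$. Call a path $s=(i_1,\dots,i_k)$ with underlying set $I$ *good* if it is plausible at $x+2\lambda\mathbf 1_I$. By Lemma 1, it suffices to show that at most $(2m)^kk!$ paths are good.

Consider a random procedure that fills $k$ initially empty positions, one per step. At each step, let:

- $W$ be the set of observations already placed;
- $j$ be the first empty position;
- $\psi$ be the state determined by positions $1,\dots,j-1$ and the table;
- $y=x+2\lambda\mathbf 1_W$.

The procedure draws observation $i$ with probability $u_i(\psi;y)/m$ and puts it in a uniformly random empty position. It fails if nothing is drawn or if $i\in W$.

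Let $s$ be good, put $c=x+2\lambda\mathbf 1_I$, and suppose the entries placed so far agree with $s$. Let $R=I\setminus W$. Then $i_j\in R$ and $y=c-2\lambda\mathbf 1_R$. Values do not decrease when prices fall, and $s$ is plausible at $c$, so

$$F(\psi;y)\ge Q(\psi,i_j;y)\ge Q(\psi,i_j;c)+2\lambda\ge F(\psi;c)+\lambda.$$

On the other hand, using the $y$-optimal continuation at prices $c$ gives

$$F(\psi;c)\ge F(\psi;y)-2\lambda\sum_{i\in R}u_i(\psi;y).$$

Hence $\sum_{i\in R}u_i(\psi;y)\ge\frac12$. With probability at least $1/(2m|R|)$, the procedure thus draws an element of $R$ and puts it in its correct position.

It follows that each good path is output with probability at least $1/((2m)^kk!)$. These events are disjoint, which gives the required count. Finally, $\sum_{k\le m}e(2m)^kk!\le2e(2m)^mm!\le N_m$. $\square$

## B Proofs of Theorems 1 and 3

Fix $c$. Write $\operatorname{Reg}(c)$ for the regret at these prices, and put

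$$\varepsilon(c)=\min_{\pi\in\Pi}\operatorname{gap}(\pi),\qquad G=\sum_t\mathbb E\operatorname{gap}(\pi_t),\qquad B=\eta L^2A.$$

Call a trace *heavy* if $w_t(s)\ge\theta$. Let $h_t$ be the number of heavy traces and $v_t$ the total weight of the other traces.

**Lemma 3.** *For either tuning, with the convention $0/0=0$,*

$$G\le T\varepsilon(c)+\frac{\log|\Pi|}\eta+B\sum_t\mathbb E\Big[h_t+\frac{v_t}{\bar q_t}\Big],\qquad\operatorname{Reg}(c)\le G+(D+1)\sum_t\mathbb E\,\bar q_t.$$

*Proof.* Condition on the past and on $\phi_t$. An audit has probability $\bar q_t$, which is positive whenever $v_t>0$. Compared with following $\pi_t$, an audit loses at most $D+1$. This gives the second inequality.

Each estimate is divided by the probability of the event on which it is used. So the conditional mean of $\hat y_t(\pi)$ is the expected loss of $\pi$ on $\phi_t$, whose average over $\phi_t$ is $1-\rho(\pi)$. Since the estimates are nonnegative, the standard exponential weights inequality gives, for every $\pi$,

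$$\sum_t\langle\mu_t,\hat y_t\rangle-\sum_t\hat y_t(\pi)\le\frac{\log|\Pi|}\eta+\frac\eta2\sum_t\langle\mu_t,\hat y_t^2\rangle.$$

Now use $y_t\le L$ and $q\le\frac12$. Each pair of a heavy trace and an action contributes at most $2L^2$ to the conditional mean of $\langle\mu_t,\hat y_t^2\rangle$. The remaining policies together contribute at most $L^2Av_t/\bar q_t$. Taking expectations gives the first inequality. $\square$

Let $\mathcal L(\phi)$ be the list of plausible sets in the simultaneous case. In the sequential case, let it be the list of plausible paths for the table of $\phi$. Put $\nu(c)=\mathbb E_\phi|\mathcal L(\phi)|$. By Lemma 2 and Theorem 2, $\mathbb E\nu(c)$ is at most $e$ and $N_m$, respectively. Moreover,

$$\operatorname{gap}(\pi)\ge\lambda\Pr_\phi\big(s_\pi(\phi)\notin\mathcal L(\phi)\big),$$

by definition in the first case and by (1) in the second.

With the constant-rate tuning, $\bar q_t=\theta$ and

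$$h_t+\frac{v_t}\theta=\sum_s\min\Big(1,\frac{w_t(s)}\theta\Big)\le|\mathcal L(\phi_t)|+\frac1\theta\sum_{s\notin\mathcal L(\phi_t)}w_t(s).$$

Since $B/(\theta\lambda)=\frac12$, Lemma 3 yields $G\le T\varepsilon(c)+\log|\Pi|/\eta+BT\nu(c)+G/2$. Therefore

$$\operatorname{Reg}(c)\le2T\varepsilon(c)+\frac{2\log|\Pi|}\eta+2BT\Big(\nu(c)+\frac{D+1}\lambda\Big).\tag{2}$$

We have $(D+1)/\lambda\le4D^2/\sigma$, so in both theorems the last bracket has mean at most $K$. The choice of $\eta$ gives

$$\operatorname{Reg}_T\le2\varepsilon T+4L\sqrt{KAT\log|\Pi|},$$

with $\varepsilon=0$ in Theorem 1. The expected number of audits is $\theta T$, which is at most $2L\sqrt{AT\log|\Pi|/\sigma}$ because $K\ge4D^2/\sigma$. The remark after Theorem 1 follows from (2) and Markov's inequality for $\nu(c)$. $\square$

## C Proof of Theorem 4

Define $F$ and $Q$ with the discounted costs. Identity (1) still holds. Let $\pi^*$ be greedy for $Q$, with a fixed tie-breaking rule. Treat all actions at a state as a single choice, "stop", with value $\max_aQ(\psi,a;c)$.

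Let $g(\phi)$ be the smallest value of $F-Q$ over the states that $\pi^*$ visits on $\phi$ and the choices there that differ from its own. Applying (1) at the first state where two traces diverge gives

$$\operatorname{gap}(\pi)\ge\mathbb E_\phi\big[g(\phi)\mathbf 1\{s_\pi(\phi)\ne s_{\pi^*}(\phi)\}\big].\tag{3}$$

**Lemma 4.** *For all $x>0$, $\Pr_{c,\phi}(g\le x)\le4Dx/(\sigma\kappa^2)$.*

*Proof.* Put $h=2x/\kappa$ and $V(c)=F(\emptyset;c)$. Give a state visited by $\pi^*$:

- the label $(i,-)$ if $\pi^*$ does not observe $i$ there, but doing so loses at most $x$;
- the label $(i,+)$ if $\pi^*$ observes $i$ there, but stopping loses at most $x$.

If $g(\phi)\le x$, the path of $\pi^*$ on $\phi$ meets a labeled state.

At prices $c-he_i$, modify $\pi^*$ at the first state labeled $(i,-)$: observe $i$, then continue optimally for $c$. Suppose this observation is in position $l$. The price change improves the new continuation by $h\omega_l$ and the old one by at most $h\omega_{l+1}$. So the new continuation is better by at least $h\kappa-x=x$.

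Similarly, at prices $c+he_i$, stopping at the first state labeled $(i,+)$ is better by at least $h\omega_l-x\ge x$. The gain of the fixed policy $\pi^*$ is affine in the prices. Hence

$$V(c-he_i)+V(c+he_i)-2V(c)\ge x\Pr_\phi\big(\text{the path meets a label }(i,\pm)\big).$$

As a function of $c_i$, $V$ is convex with slopes in $[-1,0]$. The left side is therefore nonnegative, and its integral over $c_i\in\mathbb R$ is at most $h^2$. Its expectation is thus at most $h^2/\sigma$. Sum over $i$ and divide by $x$. $\square$

Let $\chi(c)=\mathbb E_\phi[1/(g+1/T)]$. Using Lemma 4 on $[0,1]$,

$$\mathbb E\chi(c)=\int_0^\infty\frac{\Pr(g\le x)}{(x+1/T)^2}\,dx\le K'.$$

Fix $c$ and put $\delta_t=1-\max_sw_t(s)$. With the stated tuning,

$$h_t\le2,\qquad v_t\le2\delta_t,\qquad\gamma\sqrt{\delta_t}\le\bar q_t\le\gamma(\sqrt{\delta_t}+\delta_t)\le2\gamma\sqrt{\delta_t}.$$

Also $\delta_t\le1-w_t(s_{\pi^*}(\phi_t))$, so (3) gives $\sum_t\mathbb E[\delta_tg(\phi_t)]\le G$. By Cauchy–Schwarz,

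$$U:=\sum_t\mathbb E\sqrt{\delta_t}\le\sqrt{T\chi(c)(G+1)}.$$

Lemma 3 now reads

$$G\le T\varepsilon(c)+\frac{\log|\Pi|}\eta+2BT+\frac{2BU}\gamma,\qquad\operatorname{Reg}(c)\le G+2\gamma(D+1)U.$$

Both terms involving $U$ equal $2\sqrt{B(D+1)}\,U$, which is at most $(G+1)/2+2B(D+1)T\chi(c)$. Solving for $G$ and substituting,

$$\operatorname{Reg}(c)\le3T\varepsilon(c)+2+\frac{3\log|\Pi|}\eta+6BT+8B(D+1)T\chi(c).$$

Averaging over $c$ gives $\operatorname{Reg}_T\le3\varepsilon T+2+14L\sqrt{(D+1)K'AT\log|\Pi|}$. $\square$

## D Proof of Theorem 5

Call an observation move *plausible* if $F-Q<\lambda$ for it. In the simultaneous model this means that its set is plausible. Call any move *regular* if it can occur in a round whose observation moves, up to and including that point, are all plausible. Let $P$ be the total weight of the regular moves.

In the simultaneous model, Lemma 2 gives $\mathbb EP\le e(A+1)X^m$. In the sequential model, apply Theorem 2 to the tables $v(j,i)=v_j$. A regular observation in position $k$ is specified by $k-1$ values and a plausible path of length $k$. A regular action after $k$ observations is specified by $k$ values, such a path, and the action. Hence $\mathbb EP\le(A+1)X^mN_m$.

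Successive outcomes of a given move are i.i.d. By Hoeffding's inequality and a union bound over subsets of outcomes, a given ball fails at a given sample size with probability at most $2^{d_z}e^{-d_z\ell}\le2e^{-\ell}$. The probability that any ball ever fails is thus at most $1/T$. Rounds that start with a failed ball contribute at most $L$ to the regret.

Consider a round that starts with all balls valid. Let $\bar F$ be the optimistic value function and $F^\pi$ the true value function of the policy played. Then $\bar F\ge F$ and $\bar F\in[0,1]$. At every state, $\bar F$ exceeds its true one-step backup under the chosen move $z$ by at most $2b_z$.

Let $z_1,z_2,\dots$ be the moves of the round. There are at most $H$ of them, where $H=2$ in the simultaneous model and $H=m+1$ in the sequential one. Let $\tau$ index the first implausible observation move, with $\tau=\infty$ if there is none. At the state $\psi$ where it is made, $\Gamma=\bar F(\psi)-F^\pi(\psi)$ satisfies

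$$\lambda\le\Gamma\le\mathbb E\Big[\sum_{l\ge\tau}2b_{z_l}\,\Big|\,\psi\Big],\qquad\text{so}\qquad\Gamma\le\frac{\Gamma^2}\lambda\le\frac{4H}\lambda\,\mathbb E\Big[\sum_{l\ge\tau}b_{z_l}^2\,\Big|\,\psi\Big].$$

Telescoping up to $\tau$ bounds the regret of the round by

$$\mathbb E\sum_{l<\tau}2b_{z_l}+\frac{4H}\lambda\,\mathbb E\sum_lb_{z_l}^2.$$

Moves before $\tau$ are regular, and no move occurs twice in a round. Let $n_z$ now denote the final counts, so that $\sum_zn_z\le HT$. Over all rounds, the first sum totals at most

$$6\sqrt{2\ell}\sum_{z\text{ regular}}\sqrt{d_zn_z}\le6\sqrt{2\ell PHT}.$$

The second term totals at most $8H\ell S(2+\log T)/\lambda$. Averaging over $c$ with Jensen's inequality proves both upper bounds.

For the converse, let the observations be independent uniform signs. Let the reward be $\mathbf 1\{a=\prod_{i\in I}\phi[i]\}$ for a uniformly random $m$-set $I$. Until the learner first observes exactly $I$, its feedback has the same law as if rewards were fair coins. So it ever observes $I$ with probability at most $T/\binom Dm\le\frac18$. Its expected gain per round is at most $\frac12+\frac1{16}$, while the benchmark is at least $\frac34$. $\square$

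## E Proof of Theorem 6

Each block of the construction can be read in two ways. Both use every observation with nearly the same probability, so a change in prices barely separates them. Looking ahead to see which way is cheaper in the current round costs at least as much as it saves.

### The environments

There are $n$ independent blocks, each with levels $1,\dots,k$. Level 1 has two observations, $x_1^0$ and $x_1^1$. Each level $j\ge2$ has four observations, among which a uniformly random ordered pair $(x_j^0,x_j^1)$ of distinct ones is drawn, independently across levels. The $x_j^b$ are *active*, and $x_1^b,\dots,x_k^b$ form *side* $b\in\{0,1\}$. The other observations return a blank.

Put $o_j=\alpha^{k-j}$. For each side $b$, draw a set $O^b\subseteq\{1,\dots,k\}$ that contains each $j$ independently with probability $o_j$. In particular $k\in O^b$. The *certificate* of side $b$ is

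$$C^b=\{x_1^b,\dots,x_k^b\}\cup\{x_j^{1-b}:j\notin O^b\}.$$

The block also has three independent uniform signs: a *secret*, and *private signs* $Z^0,Z^1$. An active observation $x_j^b$ displays:

- its side $b$;
- a pointer to $x_{j+1}^b$ if $j<k$, or the sign $Z^b$ if $j=k$;
- a $k$-bit string, where the strings along side $b$ are uniform subject to their XOR being the indicator vector of $O^b$;
- one sign for each of the two certificates. The signs for a certificate are uniform over the active observations, subject to their product over that certificate being the secret.

All these draws are otherwise independent and are repeated in every round. Values on a set containing neither certificate reveal nothing about the secret. Values on a set containing neither complete side reveal nothing about $(O^0,O^1)$, even given the locations of all active observations.

Let $Y$ be the product of the $n$ secrets. Actions are pairs of signs $(a',a'')$. Put $\Delta=c_02^{-n}$. In environment $\mathbf b\in\{0,1\}^n$, the reward is Bernoulli with mean

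$$\frac12+\frac{a'Y}4+\Delta a''\prod_{g=1}^nZ_g^{b_g},$$

where $g$ indexes the blocks. The *null* environment omits the last term.

A round is *wasteful* if it buys both $x_k^0$ and $x_k^1$ in some block. It *covers* $\mathbf b$ if it buys $x_k^{b_g}$ in every block $g$. A round that is not wasteful covers at most one $\mathbf b$.

Fix $c$ in the cube. Let $\bar c_j$ be the average price in level $j$ of a block, and let $\bar C$ be the sum over blocks of $\sum_j(2-o_j)\bar c_j$. Put $\xi=no_1\sigma=n\alpha^kc_0\le\Delta/16$.

Consider the policy that, in each block $g$, follows side $b_g$, decodes $O^{b_g}$, and completes that certificate. It learns $Y$ and the relevant private signs, and plays the best action. In environment $\mathbf b$ its gain is at least

$$\tfrac34+\Delta-\bar C-\xi.\tag{4}$$

It makes at most $m$ observations, and it is simultaneous when $k=1$.

### The null environment

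**Lemma 5.** *In the null environment, every policy, with any number of observations, satisfies*

$$\rho(\pi)+c_0\Pr(\text{wasteful})\le\tfrac34-\bar C+\xi.$$

*Proof.* A policy can tell whether it holds a certificate. If it stops without one in some block, its conditional mean reward is $\frac12$. Buying everything instead costs less than $\frac18$ and raises that reward to $\frac34$, which increases the left side. So we may assume that the policy always obtains a certificate in every block.

Fix a block, and condition on the other blocks and on the policy's internal randomness. It suffices to show that the expected cost in this block is at least

$$\sum_j(2-o_j)\bar c_j-o_1\sigma+c_0\Pr(\mathcal W),\tag{5}$$

where $\mathcal W$ is the event that both $x_k^0$ and $x_k^1$ are bought.

Let $J$ be the side completed first. Let $E_j$ be the event that $x_j^{1-J}$ is bought before side $J$ is complete. Call a purchase at a level $j\ge2$ *blind* if no pointer seen so far names it, and let $\mathcal B$ be the event that a blind purchase occurs. The first blind purchase is blank with conditional probability $\frac12$, $\frac23$ or $1$, according to how many pointers into its level have been seen. So blanks cost at least $c_0\Pr(\mathcal B)/2$ in expectation.

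An active observation can remain unbought only if it is some $x_j^{1-J}$ such that $j\in O^J$ and $E_j$ fails. For $j=k$, it remains unbought exactly when $\mathcal W$ fails. The variables $J$ and $E_j$ are determined by the locations and by what is seen before the purchase that completes a side. These are jointly independent of $(O^0,O^1)$. Since all prices are at least $c_0$, the expected cost is at least

$$2\sum_j\bar c_j-\sum_jo_j\,\mathbb E\,c(x_j^{1-J})+c_0\sum_{j<k}o_j\Pr(E_j)+c_0\Pr(\mathcal W)+\frac{c_0}2\Pr(\mathcal B),\tag{6}$$

where $c(x)$ denotes the price of $x$.

Clearly $\mathbb E\,c(x_1^{1-J})\le\bar c_1+\sigma$. For $j\ge2$, consider the first purchase that is either blind or at level $j-1$. If it is not blind, let $J_j$ be its side, which is known before the purchase. Otherwise put $J_j=0$. Everything seen earlier is independent of the locations in level $j$, so $\mathbb E\,c(x_j^{1-J_j})=\bar c_j$.

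If $J\ne J_j$ and no purchase is blind, then $x_{j-1}^{1-J}$ was bought before $x_{j-1}^J$, so $E_{j-1}$ holds. Therefore

$$\mathbb E\,c(x_j^{1-J})\le\bar c_j+\sigma\big(\Pr(\mathcal B)+\Pr(E_{j-1})\big).$$

Substitute this into (6). The terms in $\Pr(E_{j-1})$ cancel, because $\sigma o_j=c_0o_{j-1}$. The terms in $\Pr(\mathcal B)$ have a nonnegative sum, because $\sigma\sum_jo_j\le c_0/3$. This proves (5). $\square$

### The regret

In environment $\mathbf b$, the last term of the mean reward has conditional mean zero unless the round covers $\mathbf b$. Let $W$ count the wasteful rounds, and let $M_{\mathbf b}$ count the other rounds that cover $\mathbf b$. By (4), Lemma 5, $\Delta\le c_0/2$ and $2\xi\le\Delta/8$, the regret in environment $\mathbf b$ is at least

$$\mathbb E_{\mathbf b}\Big[\Delta(T-M_{\mathbf b})+\frac{c_0}2W\Big]-\frac{\Delta T}8.\tag{7}$$

Let $\mathcal G_{\mathbf b}=\{W<4^n,\ M_{\mathbf b}>T/2\}$. These events are pairwise disjoint. Since $c_04^n=\Delta T$, the nonnegative bracket in (7) is at least $\Delta T/2$ outside $\mathcal G_{\mathbf b}$.

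Stop the interaction after the $4^n$-th wasteful round, if there is one. The stopped history determines every $\mathcal G_{\mathbf b}$. Averaged over $\mathbf b$, it contains at most $4^n+T/2^n=2\cdot4^n$ rounds that cover $\mathbf b$.

Only these rounds distinguish environment $\mathbf b$ from the null. Each contributes at most $10\Delta^2$ to the Kullback–Leibler divergence, because the two Bernoulli means differ by $\Delta$ and lie in $[\frac18,\frac78]$. By the chain rule, the stopped laws have average divergence $\mathrm{KL}(P_{\rm null}\,\|\,P_{\mathbf b})$ at most $20\cdot4^n\Delta^2=20c_0^2$. By Pinsker's inequality, their average total variation distance is at most $\frac14$. Hence

$$2^{-n}\sum_{\mathbf b}P_{\mathbf b}(\mathcal G_{\mathbf b})\le2^{-n}+\tfrac14\le\tfrac12.$$

The average of (7) over $\mathbf b$ is therefore at least

$$\frac{\Delta T}4-\frac{\Delta T}8=\frac{c_04^n}8=\frac{T^{2/3}}{128D}.\qquad\square$$
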